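\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wstd}{w^{\textnormal{std}}}
\newcommand{\wrob}{w^{\textnormal{rob}}}
\newcommand{\mumin}{\mu_{\min}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ber}{Ber}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Robust Models Can Beat Standard Models on Clean Data,\\ but Not Persistently and Not by Much}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cross generalization gap $g_n$ is the clean test loss of an adversarially trained model minus that of a standard model, both trained on $n$ samples. For linear classifiers under the linear loss and $\ell_\infty$ attacks, Chen, Min, Zhang and Karbasi proved that $g_n\ge0$ on Gaussian and Bernoulli data. We ask how often, and by how much, this inequality can fail on other data. It can fail on a set of sample sizes of logarithmic density one, even under symmetric noise with all moments finite. Yet for every distribution with a finite signal $\mu=\E[yx]$ and every weak adversary of radius $\eps$, that set has lower density at most $1-\eps/\|\mu\|_\infty$, and this value is attained. We also prove that the advantage of the robust model is at most a constant times the influence of the most extreme training value in each coordinate. For bounded data, the advantages at all sample sizes have a uniformly bounded sum, and we determine up to constants the sample size beyond which the gap must be non-negative.
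\end{abstract}

\section{Introduction}

A small perturbation of the input can change the prediction of an accurate classifier \citep{szegedy,goodfellow}. The usual defense is adversarial training, which fits the model to worst-case perturbations of the training set \citep{madry}. This defense often lowers accuracy on clean data \citep{tsipras}.

\citet{chen} studied how this cost depends on the sample size $n$. They called the difference between the clean test losses of the robust and standard models the cross generalization gap $g_n$. They examined three plausible properties of it: that it is non-negative, that it decreases, and that it tends to zero. For a Gaussian and a Bernoulli classification model, they disproved the last two. They proved the first, which says that adversarial training offers no free lunch.

With infinite data the first property is automatic, because the standard model then minimizes the test loss. With finite data it is a statement about the shape of the law of a sample mean, and the known proofs use symmetries of the two models. We keep the learning problem of \citet{chen} and let the data distribution be arbitrary. \emph{At how many sample sizes can the robust model then have the smaller clean loss, and how much smaller can it be?}

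\subsection{Our Contributions}

Our main result answers the first question exactly (Theorem~\ref{thm:freq}). Let $\mu=\E[yx]$, and suppose that the attack radius $\eps$ is smaller than the absolute value of every non-zero coordinate of $\mu$. This is the weak adversary regime of \citet{chen}. We prove that
\[
\max\ \liminf_{N\to\infty}\frac{\#\{n\le N: g_n<0\}}{N}=1-\frac{\eps}{\|\mu\|_\infty}\,,
\]
where the maximum is over all distributions with the given $\mu$. The upper bound needs only a finite mean. It holds in every dimension and under any dependence between features. It is important that the limit is a $\liminf$: in our extremal example the $\limsup$ is one.

For the second question, we bound the advantage $-g_n$ by the expected largest deviation in the training set divided by $n$, summed over features (Theorem~\ref{thm:size}). This gives the worst-case advantage, up to a universal factor, under every convex moment condition. Per feature it is of order $n^{-1+1/p}$ with $p$ moments and $1/n$ for bounded data.

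For bounded data we prove more (Theorem~\ref{thm:bounded}). Although an advantage of order $1/n$ is possible at each $n$, the advantages at all sample sizes add up to at most a constant per feature, even if $\eps$ is tuned separately for each $n$. For a feature of unit range and small mean $\mu_0$, non-negativity is guaranteed from a sample size of order $1/\mu_0+1/(\eps\sqrt{\mu_0})$, and this order is optimal.

\section{Related Work}

\paragraph{Clean accuracy of robust models}
The trade-off between robustness and accuracy has been analyzed at the population level by \citet{tsipras} and \citet{dobriban}, and for linear regression by \citet{raghunathan} and \citet{jsh}. It is known that adversarial training can help in other models. \citet{js} find regimes of high-dimensional Gaussian classification where it improves standard accuracy, and \citet{ribeiro} relate it to the Lasso and to ridge regression. Our concern is with limits on such gains that hold for all distributions.

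\paragraph{Dependence on the sample size}
\citet{schmidt} show that robust learning can require more data than standard learning. The closest work to ours is \citet{chen}, from which we take the setup and the two adversary regimes. \citet{min} study the test loss of the robust model itself as a function of $n$. These results concern specific data models. We know of no earlier distribution-free result on the set of sample sizes with a negative gap.

\paragraph{Probabilistic tools}
Under subexponential regularity assumptions, a large deviation of a random walk comes from one big jump, so its probability is asymptotically linear in the number of steps \citep{dds}. Lemma~\ref{lem:cycle} is a one-sided substitute that needs no regularity. Its proof averages over cyclic shifts, a device that goes back to \citet{dm} and \citet{spitzer}. For bounded data we use the zero bias transformation of \citet{gr}. We combine it with the Berry--Esseen comparison that \citet{chen} applied to their Bernoulli model. \citet{kk} proved related comparisons between interval probabilities for Rademacher sums.

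\section{Preliminaries}

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$, $v_+=\max\{v,0\}$ and $\sign(0)=0$. The $j$-th coordinate of a vector $u$ is $u(j)$. The standard normal CDF and density are $\Phi$ and $\varphi$. For $t>0$, let
\[
\psi_t(v)=\sign(v)\,\ind\{|v|\le t\}\,.
\]
The lower and upper densities of a set $A$ of positive integers are the $\liminf$ and $\limsup$ of $|A\cap[N]|/N$. Its logarithmic density is the limit of $\frac{1}{\log N}\sum_{n\in A\cap[N]}\frac1n$, if that limit exists.

\subsection{Problem Setup}

Let $(x_i,y_i)\in\bR^d\times\{\pm1\}$ be i.i.d.\ copies of $(x,y)$, where $\E\|x\|_\infty<\infty$. Following \citet{chen}, we use the loss $\ell(x,y;w)=-y\langle w,x\rangle$, fix $W,\eps>0$, and define
\begin{equation}\label{eq:models}
\wstd_n=\argmin_{\|w\|_\infty\le W}\sum_{i=1}^n\ell(x_i,y_i;w)\,,\qquad
\wrob_n=\argmin_{\|w\|_\infty\le W}\sum_{i=1}^n\max_{\|\tilde x_i-x_i\|_\infty\le\eps}\ell(\tilde x_i,y_i;w)\,.
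\end{equation}
If there are several minimizers, we take the one of least Euclidean norm. With $(x,y)$ independent of the training set, the cross generalization gap is
\[
g_n=\E\,\ell(x,y;\wrob_n)-\E\,\ell(x,y;\wstd_n)\,.
\]
Put $z=yx$, $z_i=y_ix_i$, $\mu=\E z$ and $u_n=\frac1n\sum_{i=1}^nz_i$. Every integrable law of $z$ occurs: draw $y$ uniformly and independently of $z$, and set $x=yz$. The gap vanishes if $\mu=0$, so we assume $\mu\neq0$ and write $\mumin=\min_{j:\mu(j)\ne0}|\mu(j)|$.

\begin{obs}\label{ob:gap}
The cross generalization gap equals $g_n=W\sum_{j\in[d]}\mu(j)\,\E\,\psi_\eps(u_n(j))$.
\end{obs}
\begin{proof}
The inner maximum in \eqref{eq:models} is $-\langle w,z_i\rangle+\eps\|w\|_1$. Thus $\wrob_n(j)$ maximizes $u_n(j)v-\eps|v|$ over $|v|\le W$, and so $\wrob_n(j)=W\sign(u_n(j))\ind\{|u_n(j)|>\eps\}$. Likewise $\wstd_n(j)=W\sign(u_n(j))$. Finally, $g_n=\E\langle\mu,\wstd_n-\wrob_n\rangle$.
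\end{proof}

This computation is from Appendix~A of \citet{chen}, with one correction. When $0<|u_n(j)|<\eps$, their formula gives the robust weight $-W\sign(u_n(j))$, whereas the optimal weight is $0$. Apart from ties, the correction halves their gap, so it does not affect their conclusions about sign and monotonicity.

\section{Integrable Data}

\subsection{Frequency of a Negative Gap}

Let $A=\{n\ge1:g_n<0\}$ be the set of sample sizes at which the robust model wins.

\begin{theorem}[Frequency, \textbf{proof in Appendix~\ref{app:freq}}]\label{thm:freq}
For the classifiers in \eqref{eq:models}, the following statements hold.
\begin{enumerate}[label=(\alph*),nosep]
\item The set $A$ is finite if $\eps>\mumin$, or if $\E e^{\lambda\|x\|_\infty}<\infty$ for some $\lambda>0$.
\item If $\eps\le\mumin$, then the lower density of $A$ is at most $1-\eps/\|\mu\|_\infty$.
\item For every $\mu$ and every $\eps<\mumin$, there is a distribution for which $z-\mu$ is symmetric and has all moments finite, and for which $A$ has lower density $1-\eps/\|\mu\|_\infty$, upper density $1$ and logarithmic density $1$.
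\end{enumerate}
\end{theorem}

Part (a) follows from classical limit theorems and shows where the question lies. Part (c) shows that polynomial moments cannot replace the exponential moment in (a). The main statement is (b). It implies that for every integrable distribution, $g_n\ge0$ on a set of positive upper density. When all features carry the same signal, one formula covers both adversary regimes.

\begin{cor}
Let $\mu_0,\eps>0$. Among all distributions with $\mu=(\mu_0,\dots,\mu_0)$, the largest possible lower density of $\{n:g_n<0\}$ is $(1-\eps/\mu_0)_+$.
\end{cor}

To see where this value comes from, take $d=1$ and suppose that the training set contains one outlier $-L$, so that $u_n\approx\mu_0-L/n$. For $n$ between $L/(\mu_0+\eps)$ and $L/\mu_0$, the standard weight has the wrong sign and the robust weight is zero, so the robust model wins. For $n$ between $L/\mu_0$ and $L/(\mu_0-\eps)$, the standard weight has recovered and the robust weight is still zero, so the robust model loses. The losing stretch makes up a fraction $\eps/\mu_0$ of the sample sizes up to its end.

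This picture does not prove (b), because $g_n$ averages over training sets and sums over features. The losing stretch of one outlier can be masked by the winning stretch of a larger outlier, possibly in another feature. We rule this out by a duality argument. Given any set of lower density above $1-\eps/\|\mu\|_\infty$, we construct weights supported on that set under which the late gaps have a non-negative sum.

\subsection{Size of a Negative Gap}

Let $M_n(j)=\E\max_{i\in[n]}|z_i(j)-\mu(j)|$. Then $M_n(j)/n$ is the expected amount by which the most extreme training value displaces $u_n(j)$.

\begin{theorem}[Size, \textbf{proof in Appendix~\ref{app:size}}]\label{thm:size}
Let $n\ge1$ and $\eps>0$.
\begin{enumerate}[label=(\alph*),nosep]
\item Every integrable distribution satisfies $g_n\ge-\frac{10W}{n}\sum_{j\in[d]}M_n(j)$.
\item Let $\Psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\Psi(0)=0$. Over all distributions such that $\E\Psi(|z(j)-\mu(j)|)\le1$ for every $j$,
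\[
\frac18\,Wd\,\frac{\Psi^{-1}(n)}{n}\ \le\ \sup(-g_n)\ \le\ 10\,Wd\,\frac{\Psi^{-1}(n)}{n}\,.
\]
\end{enumerate}
\end{theorem}

The choice $\Psi(v)=v^p$ gives the rate $n^{-1+1/p}$, and $\Psi(v)=e^{v^2}-1$ gives $\sqrt{\log(n+1)}/n$. The obvious bound on $-g_n$ is the excess test loss of the standard model. That quantity can be of order $Wd/\sqrt n$, for instance on Bernoulli data with signal $1/\sqrt n$. Theorem~\ref{thm:size} improves this rate as soon as $p>2$.

\subsection{Discussion}

Theorem~\ref{thm:freq} concerns only the sign of the gap. In the example of part (c) the robust model wins at most sample sizes, but by very little, since all moments are finite and $|g_n|$ therefore decays faster than any power of $n$. The two theorems also quantify differently. Theorem~\ref{thm:freq} follows one distribution through all sample sizes, whereas the extremal distribution in Theorem~\ref{thm:size} depends on $n$. We next show that for bounded data this dependence on $n$ is unavoidable.

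\section{Bounded Data}

\begin{theorem}[Bounded data, \textbf{proof in Appendix~\ref{app:bounded}}]\label{thm:bounded}
Suppose that each $z(j)$ takes values in an interval of length $R$.
\begin{enumerate}[label=(\alph*),nosep]
\item We have $g_n\ge-2WRd/n$ for all $n$ and $\eps$. The constant $2$ cannot be replaced by a number below $1/e$.
\item We have $\sum_{n\ge1}\sup_{\eps>0}(-g_n)_+\le28WRd$. The constant $28$ cannot be replaced by a number below $1$.
\item We have $g_n\ge0$ whenever
\[
n\ge\max\left\{\frac{50R}{\mumin},\ \frac{8R}{\eps}\sqrt{\frac{R}{\mumin}}\right\}.
\]
\item Conversely, let $d=1$, $0<\mu_0\le R/100$ and $\eps>0$. For every
\[
n<\max\left\{\frac{R}{2\mu_0},\ \frac{R}{6\eps}\sqrt{\frac{R}{\mu_0}}\right\},
\]
some two-point law of $z$ with mean $\mu_0$ and range at most $R$ has $g_n<0$.
\end{enumerate}
\end{theorem}

Part (b) does not follow by summing (a), since the harmonic series diverges. It says that the total advantage over all sample sizes is on the scale of the loss of a single example. By (c) and (d), when $\eps$ is comparable to a small signal $\mu_0$, the robust model can win until $n$ is of order $(R/\mu_0)^{3/2}$ and no longer. For comparison, the increasing stage in the Bernoulli model of \citet{chen} lasts at least until $n$ is of order $(R/\mu_0)^2$.

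For independent features, the bounds on the size of the advantage do not depend on the attack norm.

\begin{obs}[\textbf{Proof in Appendix~\ref{app:norms}}]\label{ob:norms}
Suppose that the coordinates of $z$ are independent. Then the inequalities in Theorem~\ref{thm:size}(a) and Theorem~\ref{thm:bounded}(a),(b) also hold for training against $\ell_q$ attacks, for every $q\in[1,\infty]$.
\end{obs}

\section{Conclusion}

Non-negativity of the cross generalization gap can fail outside the Gaussian and Bernoulli models, but two weaker statements hold for every integrable distribution. The sample sizes with a negative gap have lower density at most $(1-\eps/\|\mu\|_\infty)_+$, which is exact in the weak adversary regime. At each of them, the advantage of the robust model is bounded by a constant times the influence of one training value per feature.

We have not determined the best constants in Theorems~\ref{thm:size} and~\ref{thm:bounded}. Our proofs also use the linear loss and the $\ell_\infty$ constraint on the weights, and we make no claim for other losses or constraint sets.

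\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:freq}}\label{app:freq}

The first lemma says that the probability of a large deviation of a given size grows at least linearly in the number of steps, up to small errors.

\begin{lemma}\label{lem:cycle}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with mean zero, and let $D_n=\xi_1+\dots+\xi_n$. Given $\kappa>0$, $C>1$ and $c\in(0,1)$, there is an $N$ with the following property. If $N\le n<n'\le Cn$, and $B,B'$ are Borel sets with $B+[-\kappa n,\kappa n]\subseteq B'\subseteq[n/2,\infty)$, then
\[
\frac{\Pr[D_{n'}\in B']}{n'}\ge c\,\frac{\Pr[D_n\in B]}{n}\,.
\]
\end{lemma}

\begin{proof}
Choose an integer $K$ with $1/(3K)\le\kappa$ and $c(1+C/K)<1$. Place $\xi_1,\dots,\xi_{n'}$ on a cycle, and consider its $n'$ arcs of length $n'-n$. Call such an arc \emph{quiet} if each of its subarcs, including itself, has a sum of absolute value at most $n/(3K)$. The strong law of large numbers gives $\max_{k\le Cn}|D_k|/n\to0$ almost surely. Hence we can choose $N\ge K$ such that a given arc is quiet with probability at least $c(1+C/K)$ whenever $N\le n<n'\le Cn$.

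Let $G$ count the quiet arcs for which the $n$ variables outside the arc have their sum in $B$. By independence,
\[
\E G\ge n'\,c\,(1+C/K)\Pr[D_n\in B]\,.
\]
Suppose that $G>0$. Then $D_{n'}\in B'$, and so $D_{n'}\ge n/2$. Cut the cycle into $K$ consecutive pieces, each of length at most $\lceil n'/K\rceil$. Some piece has sum at least $n/(2K)$, and no quiet arc contains that piece. At least $(n'-n)-n'/K$ of the $n'$ arcs do contain it. Therefore $G\le n+n'/K\le(1+C/K)n$. It follows that $\E G\le(1+C/K)\,n\Pr[D_{n'}\in B']$, and the two bounds on $\E G$ prove the lemma.
\end{proof}

The second lemma constructs the weights. For an interval $I$, we write $\omega(I)=\sum_{n\in I}\omega_n$.

\begin{lemma}\label{lem:weights}
Let $\delta\in(0,1]$, and let $A$ be a set of positive integers with lower density greater than $1-\delta$. There exist $\eta\in(0,1/2)$ and weights $\omega_n\ge0$ such that
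\begin{enumerate}[label=(\alph*),nosep]
\item $\omega_n=0$ for $n\notin A$, and $\omega_n>0$ for all large $n\in A$;
\item $\sum_n\omega_n/n<\infty$;
\item for all $r>0$ and $\gamma\in[\delta,1]$,
\[
\omega\left(\left[r,\frac{r}{1-\gamma+\eta}\right]\right)\ge(1+\eta)\,\omega\left(\left[\frac{r}{1+\gamma+\eta},\,r\right)\right).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu(n)=1+|[n]\setminus A|$. Choose $\rho\in(0,\delta)$ such that $\nu(n)\le\rho n$ for all large $n$. Put $\theta=\rho/\delta$ and $\beta=1-\theta$, so that both lie in $(0,1)$. For $\zeta\in[0,\rho]$ and $\gamma\in[\delta,1]$, consider the inequality
\begin{equation}\label{eq:margin}
\frac{\delta+\zeta}{\delta-\zeta}\int_{1-\gamma+\eta}^{1-\zeta-\eta}v^{-\beta}\,dv>(1+\eta)\int_{1-\zeta-\eta}^{1+\gamma+\eta}v^{-\beta}\,dv\,.
\end{equation}
It holds at $\eta=0$, because $v^{-\beta}$ is strictly decreasing, the two intervals have lengths $\gamma-\zeta$ and $\gamma+\zeta$, and $\frac{\delta+\zeta}{\delta-\zeta}\ge\frac{\gamma+\zeta}{\gamma-\zeta}$. Both sides are continuous in $(\zeta,\gamma,\eta)$, as $\beta<1$. By compactness we can fix $\eta\in(0,(\delta-\rho)/2)$ such that \eqref{eq:margin} holds for all these $\zeta$ and $\gamma$.

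List the elements of $A$ as $n_1<n_2<\cdots$, omitting finitely many initial ones so that $\nu(n_i)\le\rho n_i$ and $n_i\ge1/\eta$ for all $i$. Put
\[
\zeta_i=\frac{n_{i+1}-n_i-1}{n_{i+1}}=\frac{\nu(n_{i+1})-\nu(n_i)}{n_{i+1}}\in[0,\rho]\,.
\]
Then
\begin{equation}\label{eq:ratio}
n_i/n_{i+1}\ge1-\zeta_i-\eta\ge1-\rho-\eta>0\,.
\end{equation}
Define a non-decreasing sequence $\Pi_i$ and the weights by
\[
\Pi_1=1\,,\qquad\Pi_{i+1}=\frac{\delta+\zeta_i}{\delta-\zeta_i}\,\Pi_i\,,\qquad\omega_{n_i}=\Pi_i\int_{n_i}^{n_{i+1}}s^{\beta-2}\,ds\,.
\]
All other weights are zero. This gives (a).

For (b), put $v_i=1-\nu(n_i)/\nu(n_{i+1})\in[0,1)$. Since $\nu(n_{i+1})\le\rho n_{i+1}$, we have $\zeta_i/\delta\le\theta v_i$. Using $\frac{1+v}{1-v}\le(1-v)^{-2}$ and $1-\theta v\ge(1-v)^\theta$ on $[0,1)$, we get
\[
\frac{\Pi_{i+1}}{\Pi_i}\le(1-\theta v_i)^{-2}\le(1-v_i)^{-2\theta}=\left(\frac{\nu(n_{i+1})}{\nu(n_i)}\right)^{2\theta}.
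\]
The product telescopes, so $\Pi_i\le\nu(n_i)^{2\theta}\le n_i^{2\theta}$. By \eqref{eq:ratio},
\[
\sum_n\frac{\omega_n}{n}\le\frac{1}{1-\rho-\eta}\int_{n_1}^\infty s^{2\theta+\beta-3}\,ds\,.
\]
This is finite because $2\theta+\beta-3=\theta-2<-1$.

For (c), write $r_-=r/(1+\gamma+\eta)$ and $r_+=r/(1-\gamma+\eta)$. If $r\le n_1$, the right-hand side is zero. Otherwise $n_i<r\le n_{i+1}$ for some $i$. Put $q=r/(1-\zeta_i-\eta)$. Then $q\ge n_{i+1}$ by \eqref{eq:ratio}, and $q<r_+$ because $2\eta<\gamma-\zeta_i$. The intervals $[n_k,n_{k+1})$ with $n_k\in[r,r_+]$ cover $[q,r_+]$, and each has $\Pi_k\ge\Pi_{i+1}$. Those with $n_k\in[r_-,r)$ lie in $[r_-,q]$, and each has $\Pi_k\le\Pi_i$. Substituting $s=r/v$, we obtain
\[
\omega([r,r_+])\ge\Pi_{i+1}r^{\beta-1}\int_{1-\gamma+\eta}^{1-\zeta_i-\eta}v^{-\beta}\,dv\,,\qquad
\omega([r_-,r))\le\Pi_ir^{\beta-1}\int_{1-\zeta_i-\eta}^{1+\gamma+\eta}v^{-\beta}\,dv\,.
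\]
Now (c) follows from \eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freq}(a)]
By the law of large numbers, each term $\mu(j)\E\psi_\eps(u_n(j))$ in Observation~\ref{ob:gap} has a non-negative $\liminf$. If $0<|\mu(j)|<\eps$, the term tends to $|\mu(j)|$. This settles the case $\eps>\mumin$.

Now assume an exponential moment. We show that each term is eventually non-negative. By symmetry let $\mu(j)>0$. We may assume $\Pr[z(j)<0]>0$, since the claim is otherwise trivial. Let $I(v)=\sup_\lambda\{\lambda v-\log\E e^{\lambda z(j)}\}$. This function is convex, with $I(\mu(j))=0$ and $0<I(0)<\infty$. Hence $I(v)<I(0)$ at $v=\min\{\eps,\mu(j)\}/2$. Cram\'er's theorem \citep[Theorem~2.2.3]{dz} gives
\[
\Pr[u_n(j)\le0]\le e^{-nI(0)+o(n)}\,,\qquad\Pr[0<u_n(j)<\eps]\ge e^{-nI(v)-o(n)}\,.
\]
Thus $\E\psi_\eps(u_n(j))>0$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freq}(b)]
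Let $\delta=\eps/\|\mu\|_\infty$, and suppose that $A$ has lower density greater than $1-\delta$. Take $\eta$ and $\omega$ from Lemma~\ref{lem:weights}. We will show that for all large $N$,
\begin{equation}\label{eq:goal}
\sum_{n\ge N}\frac{\omega_n}{n}\,g_n\ge0\,.
\end{equation}
The series converges absolutely, since $g_n$ is bounded. By Lemma~\ref{lem:weights}(a), all its terms are non-positive and some are negative. So \eqref{eq:goal} is a contradiction.

Fix $j$ with $\mu(j)\ne0$. Put $\gamma=\eps/|\mu(j)|\in[\delta,1]$ and $D_n=\sum_{i\le n}(1-z_i(j)/\mu(j))$, which is a random walk with mean zero. Then $\mu(j)\E\psi_\eps(u_n(j))=|\mu(j)|(a_n-b_n)$, where
\[
a_n=\Pr[(1-\gamma)n\le D_n<n]\,,\qquad b_n=\Pr[n<D_n\le(1+\gamma)n]\,.
\]
By Observation~\ref{ob:gap}, it suffices to prove for each such $j$ and all large $N$ that
\begin{equation}\label{eq:ab}
\sum_{n\ge N}\frac{\omega_n}{n}a_n\ge\sum_{n\ge N}\frac{\omega_n}{n}b_n\,.
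\end{equation}

Let $h=\log(1+\eta/2)$. Choose $h'\in(0,h/2)$ and $c\in(0,1)$ with $c(1+\eta)(h-2h')\ge h$. For $r>0$, define two windows of values and two ranges of sample sizes:
\begin{align*}
B_r&=[re^{-h+h'},re^{-h'}]\,,& I_r&=\{n\ge N: r/(1+\gamma+\eta)\le n<r\}\,,\\
B'_r&=(re^{-h},r)\,,& J_r&=\{n\ge N: r\le n\le r/(1-\gamma+\eta)\}\,.
\end{align*}
If $n\in I_r$ and $n'\in J_r$, then $n<n'\le3n/\eta$. Since $n<r$, we also have $B_r+[-\kappa n,\kappa n]\subseteq B_r'\subseteq[n/2,\infty)$ for some $\kappa>0$ that depends only on $h$ and $h'$. So if $N$ is large, Lemma~\ref{lem:cycle} applies to all these pairs $(n,n')$, for all $r$ at once. We claim that
\begin{equation}\label{eq:window}
\sum_{n\in J_r}\frac{\omega_n}{n}\Pr[D_n\in B'_r]\ \ge\ c(1+\eta)\sum_{n\in I_r}\frac{\omega_n}{n}\Pr[D_n\in B_r]\,.
\end{equation}
This is trivial if $I_r$ is empty. Otherwise $r>N$, so the restriction $n\ge N$ removes nothing from $J_r$, and Lemma~\ref{lem:weights}(c) gives $\omega(J_r)\ge(1+\eta)\omega(I_r)$. Let $P=\max_{n\in I_r}\Pr[D_n\in B_r]/n$. By Lemma~\ref{lem:cycle}, the left-hand side of \eqref{eq:window} is at least $cP\omega(J_r)$. The right-hand side is at most $c(1+\eta)P\omega(I_r)$. This proves the claim.

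We now integrate \eqref{eq:window} against $dr/r$ over $(0,\infty)$ and apply Tonelli's theorem to each side.

On the left, $n\in J_r$ and $D_n\in B'_r$ imply
\[
n\ge r>D_n>\frac{1-\gamma+\eta}{1+\eta/2}\,n\ge(1-\gamma)n\,.
\]
For a given positive value of $D_n$, the set $\{r:D_n\in B'_r\}$ has measure $h$. So the left-hand side integrates to at most $h\sum_{n\ge N}\omega_na_n/n$.

On the right, suppose that $n\ge N$ and $n<D_n\le(1+\gamma)n$. The set $\{r:D_n\in B_r\}$ has measure $h-2h'$. Every $r$ in it satisfies $n<r<(1+\gamma)(1+\eta/2)n\le(1+\gamma+\eta)n$, and hence $n\in I_r$. So the right-hand side integrates to at least
\[
c(1+\eta)(h-2h')\sum_{n\ge N}\frac{\omega_n}{n}b_n\ge h\sum_{n\ge N}\frac{\omega_n}{n}b_n\,.
\]
This proves \eqref{eq:ab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freq}(c)]
Choose a coordinate at which $|\mu(j)|$ is largest, and make all other coordinates of $z$ deterministic. They contribute nothing to $g_n$, because $\eps<\mumin$. After rescaling and a possible change of sign, we may assume that $d=W=\mu=1$ and $\eps=\delta<1$.

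Let $z=1+K!\,Y$, where $K$ and $Y$ are independent. The integer $K\ge1$ has probabilities $p_k$ proportional to $e^{-k^2}$. The variable $Y$ has an atom of mass $1/3$ at each of $\pm1$, and density $|v|/3$ on $(-1,1)$. The noise $K!\,Y$ is symmetric and has all moments finite. Put $\alpha_k=k^{-1/2}$. We claim that for all large $k$,
\begin{equation}\label{eq:winning}
g_n<0\quad\text{whenever}\quad\frac{(k-1)!}{1-\delta-\alpha_k}<n<\frac{k!}{1+\alpha_k}\,.
\end{equation}

Fix such an $n$. Put $t=\delta n$ and $S=nu_n$, so that $g_n=\E\psi_t(S)$. Call a sample \emph{big} if its value of $K$ is at least $k-3$. This has probability $q=e^{-k^2+O(k)}$. Two or more samples are big with probability at most $(nq)^2\le e^{-2k^2+O(k\log k)}$.

Condition on the positions and values of the big samples. The remaining noise terms are independent and symmetric, have variance $O(1)$, and are bounded by $(k-4)!\le n/(k-3)^3$. By Bernstein's inequality, their sum $T$ satisfies
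\[
\Pr[|T|>\alpha_kn]\le2\exp\left(-\frac{\alpha_k^2n^2}{O(n)+\frac23(k-4)!\,\alpha_kn}\right)=e^{-\Omega(k^{5/2})}\,.
\]
Suppose that $|T|\le\alpha_kn$ and that at most one sample is big. By the range of $n$, the number $c=n+T$ satisfies $t+(k-1)!<c<k!$. If no sample is big, or if the big sample has $K<k$, then $S>t$ and $\psi_t(S)=0$.

Otherwise $S=c+LY$ with $L=K!\ge k!>c$. Averaging over $Y$ gives
\[
\E_Y\psi_t(c+LY)=\Pr[c-t\le-LY<c]-\Pr[c<-LY\le c+t]\,.
\]
If $c+t<L$, this equals $-t^2/(3L^2)$. If $c+t\ge L$, it is at most $\frac16-\frac13$, because of the atom at $Y=-1$. Since $t<L$, it is at most $-t^2/(6L^2)$ in both cases.

When the big sample has $K=k$, we have $t/L\ge\delta/k$. The event that exactly one sample is big, that it has $K=k$, and that $|T|\le\alpha_kn$ has probability $(1-o(1))np_k\ge p_k$. Altogether,
\[
g_n\le-\frac{\delta^2p_k}{6k^2}+e^{-2k^2+O(k\log k)}+e^{-\Omega(k^{5/2})}<0
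\]
for large $k$. This proves \eqref{eq:winning}.

Apart from finitely many points, the complement of $A$ therefore lies in the union of the intervals
\[
\left[\frac{k!}{1+\alpha_k},\ \frac{k!}{1-\delta-\alpha_{k+1}}\right].
\]
The ratio of the left endpoint to the right endpoint tends to $1-\delta$, and the intervals before the $k$-th contain $o(k!)$ integers in total. So the union has upper density $\delta$ and lower density $0$. Each interval contributes $O(1)$ to $\sum1/n$, and only $o(\log N)$ of them meet $[N]$. So the union has logarithmic density $0$. Hence $A$ has upper and logarithmic density $1$, and lower density at least $1-\delta$. Part (b) gives equality in the last bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

We use two known results. In both, $\xi,\xi_1,\xi_2,\dots$ are i.i.d.\ and bounded, with mean zero and variance $\sigma^2>0$, and $T_n=\xi_1+\dots+\xi_n$.

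\begin{lemma}[Berry--Esseen; \citealp{shevtsova}]\label{lem:be}
For all $v$, we have $|\Pr[T_n\le v\sigma\sqrt n]-\Phi(v)|\le\E|\xi|^3/(2\sigma^3\sqrt n)$.
\end{lemma}

\begin{lemma}[Zero bias; Lemma~2.1 of \citealp{gr}]\label{lem:zb}
There is a random variable $\xi^*$, independent of the $\xi_i$ and taking values in the convex hull of the support of $\xi$, such that $T_n+\xi^*$ has the density
\[
v\mapsto\frac{\E[-T_{n+1}\ind\{T_{n+1}\le v\}]}{(n+1)\sigma^2}\,.
\]
\end{lemma}

Part (a) of the next lemma is used in this appendix, and all three parts are used in Appendix~\ref{app:bounded}.

\begin{lemma}\label{lem:bounded}
Let $Z_1,Z_2,\dots$ be i.i.d., with values in an interval of length $1$, mean $\mu>0$ and variance $\sigma^2>0$. Put $S_n=Z_1+\dots+Z_n$ and $\kappa=\sigma^2/\mu$. For $t>0$, let
\[
\Delta_n(t)=\Pr[-t\le S_n\le0]-\Pr[0<S_n<t]\,,
\]
so that $-\E\psi_t(S_n)\le\Delta_n(t)$. Then
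\begin{enumerate}[label=(\alph*),nosep]
\item $n\mu\,\Delta_n(t)\le2$;
\item $\sum_{n\ge1}\mu\sup_{t>0}\Delta_n(t)_+\le28$;
\item $\Delta_n(t)\le0$ if $n\mu\ge50$, $t\ge8$ and $t^2\ge121\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=S_n$, $\Delta=\Delta_n(t)$, $m=n\mu$, $s=\sigma\sqrt n$ and $\lambda=m/s$. Thus $s^2=\kappa m$ and $\lambda^2=m/\kappa$. The variables $\xi_i=Z_i-\mu$ lie in $[-a,b]$ for some $a,b\ge0$ with $a+b=1$. We have
\begin{equation}\label{eq:Delta}
\Delta=2\Pr[S\le0]-\Pr[S<-t]-\Pr[S<t]\,.
\end{equation}
We begin with three estimates of $\Delta$.

First, Cantelli's inequality gives
\begin{equation}\label{eq:cantelli}
\Delta\le\Pr[S\le0]\le\frac{s^2}{s^2+m^2}\,.
\end{equation}

Second, $\E|\xi|^3\le\sigma^2$, so Lemma~\ref{lem:be} and \eqref{eq:Delta} give
\begin{equation}\label{eq:be}
\Delta\le\frac2s-\phi\,,\qquad\text{where }\phi=\Phi(-\lambda+t/s)+\Phi(-\lambda-t/s)-2\Phi(-\lambda)\,.
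\end{equation}
We can write $\phi=2\varphi(\lambda)\int_0^{t/s}e^{-v^2/2}\sinh(\lambda v)\,dv$. So $\phi$ is positive, increases with $t$, and is at least $2\lambda\varphi(\lambda)(1-e^{-t^2/(2s^2)})$. Since $2\varphi(1)(1-e^{-1/2})>1/6$,
\begin{equation}\label{eq:phi-small}
s\phi\ge\tfrac16\min\{m,t^2/\kappa\}\qquad\text{if }\lambda\le1\,.
\end{equation}
If $t\ge m$, then $\phi\ge\frac12+\Phi(-2\lambda)-2\Phi(-\lambda)$. This expression increases with $\lambda$, and it equals $0.205\ldots$ at $\lambda=1$ and $0.454\ldots$ at $\lambda=2$. Hence, for $t\ge m$,
\begin{equation}\label{eq:phi-large}
\phi\ge\tfrac15\ \text{ if }\lambda\ge1\,,\qquad\phi\ge\tfrac14\ \text{ if }\lambda\ge2\,.
\end{equation}

Third, let $V=S+\xi^*$ and $Y=S+\xi_{n+1}$, so that $|V-Y|\le1$. By Lemma~\ref{lem:zb}, the density and CDF of $V$ are
\[
f(v)=\frac{\E[(m-Y)\ind\{Y\le v\}]}{(n+1)\sigma^2}\,,\qquad F(v)=\frac{\E[(m-Y)(v-Y)_+]}{(n+1)\sigma^2}\,.
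\]
In particular, $f$ is non-decreasing on $(-\infty,m]$. Since $S-a\le V\le S+b$, equation \eqref{eq:Delta} gives
\begin{equation}\label{eq:zb}
\Delta\le2F(b)-F(-a-t)-F(-a+t)=2[F(b)-F(-a)]-\Gamma\,,
\end{equation}
where
\[
\Gamma=\frac{\E[(m-Y)(t-|Y+a|)_+]}{(n+1)\sigma^2}\,.
\]
If $t\le m$, the variable inside this expectation is non-negative. For $1\le v\le m$, the convexity of $F$ on $(-\infty,m]$ gives $F(b)-F(-a)\le(F(v)-F(-a))/(v+a)$. Therefore
\begin{equation}\label{eq:weak}
\Delta\le2F(v)/v\qquad\text{if }t\le m\text{ and }1\le v\le m\,.
\end{equation}

\emph{Part (a).} The claim is trivial if $m\le2$, so let $m>2$. If $t\le m$, use \eqref{eq:weak} with $v=m$. If $\lambda\le1$, then \eqref{eq:be} gives $m\Delta\le2\lambda\le2$. Now let $t>m$ and $\lambda>1$. If $m\le2(1+\lambda^2)$, then \eqref{eq:cantelli} gives $m\Delta\le m/(1+\lambda^2)\le2$. Otherwise \eqref{eq:be} gives $m\Delta\le2\lambda-2(1+\lambda^2)\phi$, and it remains to check that $1+(1+\lambda^2)\phi-\lambda\ge0$. By \eqref{eq:phi-large}, this expression is at least $(\lambda-2)(\lambda-3)/5\ge0$ for $\lambda\le2$, and at least $(1-\lambda/2)^2$ for $\lambda\ge2$.

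\emph{Part (b).} If $s\le10$, then \eqref{eq:cantelli} gives $\Delta\le100/(100+m^2)$. If $s>10$, we claim that
\[
\Delta\le\min\left\{\frac{2}{\sqrt{\kappa m}},\frac{17\kappa}{m^2}\right\}.
\]
The first bound follows from \eqref{eq:be}, and it implies the second when $m\le4\kappa$. When $m>4\kappa$, we have $\lambda>2$ and $m>20$. For $t>m$, \eqref{eq:be} and \eqref{eq:phi-large} then give $\Delta<0$. For $t\le m$, note that $\E(V-m)^2\le s^2+1$. So $F(m/2)\le4(s^2+1)/m^2$, and \eqref{eq:weak} with $v=m/2$ gives $\Delta\le16(s^2+1)/m^3\le17\kappa/m^2$. This proves the claim.

Both majorants decrease in $m=n\mu$ and do not involve $t$. The sum in (b) is therefore at most
\[
\int_0^\infty\frac{100\,dm}{100+m^2}+\int_0^{4\kappa}\frac{2\,dm}{\sqrt{\kappa m}}+\int_{4\kappa}^\infty\frac{17\kappa\,dm}{m^2}=5\pi+8+\frac{17}{4}<28\,.
\]

\emph{Part (c).} First let $t\le m$. The event $1\le V\le t/2$ has probability at least $(t/2-1)f(1)\ge\frac38tf(1)$. On this event $0\le Y\le t/2+1$, so $m-Y\ge3m/8$ and $t-|Y+a|\ge t/2-2\ge t/4$. Since $(n+1)\sigma^2\le2\kappa m$,
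\[
\Gamma\ge\frac{9t^2}{512\kappa}f(1)\ge2f(1)\ge2[F(b)-F(-a)]\,.
\]
Thus $\Delta\le0$ by \eqref{eq:zb}.

Now let $t>m$. If $\lambda\le1$, use \eqref{eq:be} and \eqref{eq:phi-small}. If $\lambda>1$ and $s\ge10$, use \eqref{eq:be} and \eqref{eq:phi-large}. In the remaining case $s<10$. Put $U=S-m$, so that $\E U^4\le3s^4+s^2$. The inequalities of H\"older and Cauchy--Schwarz give
\[
\frac{s^3}{(\E U^4)^{1/2}}\le\E|U|=2\E(-U)_+\le2s\Pr[U\le0]^{1/2}\,.
\]
Hence $\Pr[S<t]\ge\Pr[U\le0]\ge s^2/(12s^2+4)\ge s^2/1204$. On the other hand, $2\Pr[S\le0]\le2s^2/m^2\le s^2/1250$. So $\Delta\le0$ by \eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Suppose that $S'$ is a constant plus a sum of i.i.d.\ variables with values in an interval of length $R$. Then
\begin{equation}\label{eq:signed}
\E[S']\cdot\E\psi_t(S')\ge-2R\qquad\text{for all }t>0\,.
\end{equation}
This is clear if $S'$ is deterministic or has mean zero. Otherwise, distribute the constant evenly among the summands, rescale, change sign if necessary, and apply Lemma~\ref{lem:bounded}(a).

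\emph{Part (a).} Fix $j$. Put $\xi_i=z_i(j)-\mu(j)$, $S=nu_n(j)$, $m=\E S$ and $t=n\eps$. Let $H(v)=\Pr[|\xi_1|>v]$ and $r=\inf\{v\ge0:H(v)\le1/n\}$. Define
\[
Q=\int_0^\infty\min\{1,nH(v)\}\,dv=r+n\int_r^\infty H(v)\,dv\,.
\]
Then $r\le Q$. Since $nH(r)\le1$, we also have $n\E[|\xi_1|\ind\{|\xi_1|>r\}]\le Q$.

Let $\mathcal F$ be generated by the variables $\xi_i\ind\{|\xi_i|>r\}$, $i\in[n]$, and put $m'=\E[S\mid\mathcal F]$. Given $\mathcal F$, the sum $S$ is a constant plus a sum of i.i.d.\ variables in $[-r,r]$. Applying \eqref{eq:signed} conditionally,
\[
m\E\psi_t(S)=\E\big[m'\,\E[\psi_t(S)\mid\mathcal F]\big]+\E[(m-m')\psi_t(S)]\ge-4r-\E|m-m'|\,.
\]
Because $\E\xi_1=0$,
\[
\E|m-m'|\le n\E\big|\E[\xi_1\mid\mathcal F]\big|=n\E[|\xi_1|\ind\{|\xi_1|>r\}]+n\big|\E[\xi_1\ind\{|\xi_1|\le r\}]\big|\le2Q\,.
\]
Thus $m\E\psi_t(S)\ge-6Q$. Finally, $M_n(j)=\int_0^\infty[1-(1-H(v))^n]\,dv\ge(1-1/e)Q$, and $6/(1-1/e)<10$. Summing over $j$ in Observation~\ref{ob:gap} proves (a).

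\emph{Part (b).} Jensen's inequality gives $\Psi(M_n(j))\le\sum_{i\le n}\E\Psi(|\xi_i|)\le n$, so the upper bound follows from (a).

For the lower bound, put $L=\Psi^{-1}(n)$ and $p=1/(4n)$, and let $0<\eta<\min\{\eps,pL\}$. Let every coordinate of $z$ be distributed as $LB-\eta$ with $B\sim\ber(p)$. By convexity,
\[
\E\Psi(|z(j)-\mu(j)|)\le p\Psi(L)+\Psi(pL)\le2pn\le1\,.
\]
With probability at least $3/4$ we have $u_n(j)=-\eta$, so $\E\psi_\eps(u_n(j))\le-1/2$. Hence $-g_n\ge Wd(pL-\eta)/2$. Now let $\eta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}

\begin{proof}
By scaling we may take $R=W=1$. A coordinate with zero mean or zero variance contributes a non-negative term in Observation~\ref{ob:gap}. For each other coordinate we may change sign so that $\mu(j)>0$. The inequalities in (a) and (b) then follow from Lemma~\ref{lem:bounded}(a),(b) with $t=n\eps$.

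For the claims about the constants, let every coordinate be distributed as $B-\eta$, where $B\sim\ber(p)$ and $0<\eta<p$. Take $\eps=\eta$. If $n<1/(2\eta)$, then $u_n(j)$ either equals $-\eps$ or exceeds $\eps$. Hence $-g_n=d(p-\eta)(1-p)^n$. With $p=1/(n+1)$ and $\eta\to0$, the ratio $-ng_n/d$ tends to $(n/(n+1))^{n+1}$, which approaches $1/e$ as $n$ grows. With $p$ fixed and $\eta\to0$, the sum of $-g_n/d$ over $n<1/(2\eta)$ tends to $1-p$, and $p$ can be arbitrarily small.

\emph{Part (c).} If $\mu(j)>1$, then $z(j)>0$ almost surely and the $j$-th term is non-negative. If $\mu(j)\le1$, the hypothesis gives $n\mu(j)\ge50$ and $t\ge8/\sqrt{\mu(j)}\ge8$. The variance of $z(j)$ is at most $1/4$, so $t^2\ge64/\mu(j)\ge256\kappa$. Lemma~\ref{lem:bounded}(c) now applies.

\emph{Part (d).} Suppose first that $n<1/(2\mu_0)$. Take $z=B-\eta$ with $B\sim\ber(\mu_0+\eta)$, where $\eta\in(0,\eps)$ is so small that $n(\mu_0+\eta)<1/2$. Then $\Pr[u_n=-\eta]>1/2$, and so $g_n<0$.

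Otherwise $n\ge1/(2\mu_0)$ and $t=n\eps<1/(6\sqrt{\mu_0})$. Put $k=\lceil n/2\rceil$ and $l=\lfloor t\rfloor$. Choose $h\in(2/3,1)$ with $l<t/h<l+1$. For a small $\eta>0$, let
\[
z=h\left(B-\frac kn-\eta\right),\qquad B\sim\ber(p)\,,\qquad p=\frac kn+\eta+\frac{\mu_0}{h}\,.
\]
Then $\E z=\mu_0$ and $1/2<p\le1/2+3\mu_0$. Since $\mu_0\le1/100$, the log-odds $\beta=\log\frac{p}{1-p}$ is at most $13\mu_0$, and $l\beta<1$.

Let $X=\sum_{i\le n}B_i$ and $\pi_i=\Pr[X=i]$, so that $nu_n=h(X-k-n\eta)$. For small $\eta$, we have $u_n\in[-\eps,0)$ exactly when $-l\le X-k\le0$, and $u_n\in(0,\eps]$ exactly when $1\le X-k\le l$. Therefore
\[
\frac{g_n}{\mu_0}=-\pi_k+\sum_{i=1}^l(\pi_{k+i}-\pi_{k-i})\,.
\]
Since $\binom n{k+i}\le\binom n{k-i}\le\binom nk$, we have $\pi_{k+i}-\pi_{k-i}\le2\pi_k\sinh(i\beta)\le2.4\,i\beta\,\pi_k$ for $1\le i\le l$. The sum over $i$ is thus at most $2.4\,l^2\beta\,\pi_k\le32\mu_0t^2\pi_k<\pi_k$. Hence $g_n<0$.
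\end{proof}

\section{Proof of Observation~\ref{ob:norms}}\label{app:norms}

\begin{proof}
Let $q'$ be the exponent dual to $q$. The robust model is now $w(u_n)$, where $w(u)$ is the least-norm maximizer of $\langle u,w\rangle-\eps\|w\|_{q'}$ over $\|w\|_\infty\le W$. Adding the optimality inequalities at $u$ and $u'$ gives $\langle u-u',w(u)-w(u')\rangle\ge0$. Moreover, changing the sign of $u(j)$ changes the sign of $w(u)(j)$. So with the other coordinates of $u$ fixed, $w(u)(j)=W\chi(u(j))$ for an odd non-decreasing function $\chi:\bR\to[-1,1]$.

The function $\sign-\chi$ is odd, and on $(0,\infty)$ it is non-increasing with values in $[0,1]$. By the layer cake formula, it is a mixture of functions $\psi_t$ and their pointwise limits. Since $u_n(j)$ is independent of the other coordinates, conditioning on them gives
\[
-\mu(j)\,\E[\wstd_n(j)-\wrob_n(j)]\le W\sup_{t>0}\big(-\mu(j)\E\psi_t(u_n(j))\big)_+\,.
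\]
The proofs of Theorem~\ref{thm:size}(a) and Theorem~\ref{thm:bounded}(a),(b) bound the right-hand side, or its sum over $n$, separately for each coordinate. Summing over $j$ completes the proof.
\end{proof}

\end{document}
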